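\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm,geometry,enumitem,hyperref}
\usepackage[utf8]{inputenc}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\na}{\nabla}
\newcommand{\bx}{\bm x}
\newcommand{\bX}{\bm X}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\rP}{\rho_{\mathrm P}}
\newcommand{\rLS}{\rho_{\mathrm{LS}}}
\newcommand{\ds}{\mathsf d}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assu}{Assumption}

\title{Uniform log-Sobolev inequalities for mean field particles with strong short-range repulsion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
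In \cite{M24}, P. Monmarché proved a uniform log-Sobolev inequality for confined particles with a Gaussian repulsion of strength $L$ and a quadratic attraction of strength $\alpha$. The admissible $\alpha$ and the resulting constant are both exponentially small in $L$. We ask whether these two exponentials are real, and show that neither is. Every $\alpha$ is admissible once $L$ is large. In dimension $d$, the uniform Poincaré and log-Sobolev constants are then both $\exp(-\Theta(L^{1/(d+2)}))$, and for a quadratic confinement we identify the exact exponent of the former. In particular, a flat-convex repulsion in a convex trap makes relaxation slower than any power of its strength. The cause is a splitting of the equilibrium into shells at the edge of the cloud of particles.
\end{abstract}

\section{Settings and results}

\subsection{Notations}

Given $V,W:\R^d\to\R$ and $L,\alpha\ge0$, consider the energy
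\begin{equation}\label{eq:F}
F(\mu)=\int V\dd\mu+\frac12\iint\big(LW(x-y)+\alpha|x-y|^2\big)\mu(\dd x)\mu(\dd y)
\end{equation}
and its Gibbs measure on $\R^{dN}$,
\[m_*^N(\bx)\propto e^{-NF(\mu_{\bx})},\qquad \mu_{\bx}=\frac1N\sum_{i=1}^N\delta_{x_i}.\]
For a probability measure $\mu$ we write $\mu(f)=\int f\dd\mu$, and we call $\rP(\mu)$ and $\rLS(\mu)$ the largest constants such that, for all Lipschitz $f$,
\[\rP(\mu)\Var_\mu(f)\le\mu(|\na f|^2),\qquad \rLS(\mu)\Ent_\mu(f^2)\le2\mu(|\na f|^2).\]
With $\mathcal H$ the relative entropy and $\mathcal I$ the Fisher information, the second inequality (LSI) reads $2\rLS(\mu)\mathcal H(\cdot|\mu)\le\mathcal I(\cdot|\mu)$. We use freely the bound $\rLS\le\rP$, the Bakry--Émery criterion and the Holley--Stroock lemma, see \cite{BGL}.

Balls are denoted by $B(x,r)$ and $B_r=B(0,r)$, convolution by $\star$, and $[x]=1+|x|$. Throughout,
\[R=L^{1/(d+2)},\qquad\kappa=\eta+2\alpha,\]
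where $\eta$ is the convexity constant in Assumption~\ref{assu} below. The constants $c,C>0$ may change from line to line. They depend only on $d$, on the data in Assumption~\ref{assu} and on an upper bound for $\alpha$. The symbol $o(\cdot)$ refers to $L\to\infty$, uniformly in the remaining variables.

\subsection{Motivations and related works}

\paragraph{General bibliography.} The constants $\rP(m_*^N)$ and $\rLS(m_*^N)$ are the relaxation rates of the Langevin particle system. Lower bounds uniform in $N$ were obtained for convex potentials in \cite{Malrieu}, for weak interactions in \cite{GLWZ}, and for flat-convex energies (convex along linear interpolations) in \cite{Wang,CNZ}. They fail in the presence of a phase transition \cite{DGPS}, the classical example being a double-well potential with a quadratic attraction \cite{Dawson}.

When $W$ is positive definite and $\alpha=0$, the energy \eqref{eq:F} is flat-convex. The results of \cite{Chizat,NWS,Wang} then reduce the problem to an LSI for the measures proportional to $e^{-V-LW\star\mu}$, uniformly over all $\mu$. This is checked with the Holley--Stroock lemma, at the price of a factor $e^{-CL}$.

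\paragraph{Specific recent works.} Our starting point is \cite[Section 1.4.4]{M24}. There, \eqref{eq:F} is considered with the kernel $e^{-|x|^2}$ and $V=V_1+V_2$, with $V_1$ bounded and $V_2$ $\eta$-strongly convex. A uniform LSI is proven when
\begin{equation}\label{eq:old}
4\alpha<\eta e^{-\|V_1\|_\infty-L},
\end{equation}
with a constant exponentially small in $L$. The motivation given in \cite{M24} is the regime where the repulsion dominates the attraction, which is also where these bounds deteriorate. This suggests two questions. \emph{Does a strong repulsion really restrict the admissible attraction? Does it really slow the system down, and by how much?}

Since then, the uniform LSI has been related to properties of the mean-field free energy in \cite{BBD,Wang25,M26}, and on the torus the limit of $\rLS(m_*^N)$ has been expressed as a variational problem in \cite{DGR}. These works transfer a mean-field inequality to the particles. They do not tell whether it holds for \eqref{eq:F}, or with which constant. To our knowledge, no improvement of \eqref{eq:old} or of the factor $e^{-CL}$ was available at large $L$, and no upper bound showed that the constants decay at all.

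\subsection{Results}

\begin{assu}\label{assu}\
\begin{enumerate}[label=(\roman*)]
\item $V=V_1+V_2$ with $V_1,V_2\in\mathcal C^2$. The functions $V_1,\na V_1,\na^2V_1,\na^2V_2$ are bounded, and $\na^2V_2\ge\eta$ for some $\eta>0$.
\item $W$ is a radial probability density with Fourier transform $\widehat W=e^{-a}$. The function $a$ is real and smooth, all its derivatives have polynomial growth, and $a(k)\asymp|k|^s$ as $|k|\to\infty$ for some $s>0$.
\end{enumerate}
\end{assu}

The Gaussian kernel $\pi^{-d/2}e^{-|x|^2}$ corresponds to $a(k)=|k|^2/4$. Other examples are $a(k)=(1+|k|^2)^{s/2}-1$ for $0<s<2$. Compared with \cite{M24}, we add bounds on the derivatives of $V_1$ and $V_2$. Assumption~\ref{assu} is in force in the whole paper.

The exact exponent comes from an obstacle problem which involves only $W$.

\begin{prop}\label{prop:edge}
For each unit vector $e\in\R^d$, there is a unique measure $v\ge0$ on $\R^d$ such that $v(B(y,1))=O([y]^3)$ and
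\begin{equation}\label{eq:edge}
W\star v(y)+e\cdot y\ge0\quad\text{on }\R^d,\quad\text{with equality on the support of }v.
\end{equation}
The left hand side equals $\varphi(e\cdot y)$, where $\varphi$ does not depend on $e$ and $\varphi(t)-t_+\to0$ as $|t|\to\infty$. Moreover the following maximum is attained and positive:
\[h=\max_{t_1\le t_2}\big(\varphi(t_1)-\varphi(t_2)\big).\]
\end{prop}

\begin{thm}\label{thm:P}
For every $\alpha\ge0$ there are $L_0,C>0$ such that, for $L\ge L_0$ and $N\ge e^{CR}$,
\[e^{-CR}\le\rP(m_*^N)\le e^{-R/C}.\]
The upper bound is given by a test function of the form $\sum_ig(x_i)$. If moreover $V_2(x)=\eta|x|^2/2$ then, as $L\to\infty$ and uniformly in $N\ge e^{CR}$,
\[\ln\rP(m_*^N)=-\big(h+o(1)\big)\left(\frac{(d+2)\kappa^{d+1}}{|B_1|}\,L\right)^{1/(d+2)}.\]
\end{thm}

\begin{thm}\label{thm:LSI}
For every $\alpha\ge0$ there are $L_0,C>0$ such that, for $L\ge L_0$ and $N\ge e^{CR}$,
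\[e^{-CR}\le\rLS(m_*^N)\le e^{-R/C}.\]
\end{thm}

Thus a strong enough repulsion removes any phase transition created by the attraction. At the other end, a small attraction is harmless whatever the repulsion.

\begin{cor}\label{cor}
There is $\alpha_0>0$ such that $\liminf_N\rLS(m_*^N)>0$ for all $\alpha\le\alpha_0$ and all $L\ge0$.
\end{cor}

These three statements are proven in Section~\ref{sec:attr}, and Proposition~\ref{prop:edge} in Section~\ref{sec:edge}.

\subsection{Discussion and examples}

\subsubsection{Where the exponent comes from}

Informally, let $m$ be the mean-field equilibrium, $u=Lm$, and $Q$ the effective confinement. To leading order $u$ is the Thomas--Fermi profile $(\lambda-Q)_+$. This is a droplet of radius of order $R$, inside which the total potential $Q+W\star u$ is flat. Within a bounded distance of its boundary, $u$ and $\na Q$ are of order $R$ while the temperature is $1$. After division by $R$ the edge is therefore at temperature $1/R$, and it solves the zero temperature problem \eqref{eq:edge}. The function $\varphi$ is not monotone, so a particle near the edge has to cross a barrier of height $h|\na Q|$ to reach the bulk. The number $h$ plays the role of the critical depth of \cite{HKS}.

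For the Gaussian kernel $\varphi$ is analytic, so $v$ is carried by a discrete family of hyperplanes: the edge consists of shells. Concentration of zero temperature states for analytic kernels is a known phenomenon \cite{FR}, and layering at the edge of Coulomb droplets is studied in \cite{CSA}.

The upper bounds follow from this picture. The lower bounds are harder, because the LSI sees all initial conditions, and for some $\mu$ the potential $Q+LW\star\mu$ has barriers of order $L$. The main step, in Section~\ref{sec:almost}, shows that such a $\mu$ cannot be almost stationary.

\subsubsection{The edge is needed}

On the torus with $V=0$ and $\alpha=0$, expanding the dissipation of the free energy gives
\[\int|\na\ln\mu+L\na W\star\mu|^2\dd\mu\ge\int|\na\ln\mu|^2\dd\mu+2L\int\na\mu\cdot W\star\na\mu.\]
This standard computation yields a mean-field rate independent of $L$. In our setting, zooming out by a factor $R$ leads formally to the confined porous medium equation, which relaxes at a rate of order one \cite{Otto}. Neither model detects the decay in Theorem~\ref{thm:P}.

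\subsubsection{Few particles, and remaining questions}

Some lower bound on $N$ is necessary. For $d=1$ and $N=2$, the particles must meet in order to exchange their positions, and an odd function of $x_1-x_2$ gives $\rP(m_*^2)\le e^{-cL}$ for large $L$. We do not know the optimal threshold on $N$. Nor do we know whether $\rLS(m_*^N)$ has the same exact exponent as $\rP(m_*^N)$.

\section{Almost stationary states}\label{sec:almost}

\subsection{Reduction to a repulsive system}\label{sec:red}

Define the even Schwartz function $w$ by $\widehat w=e^{-a/2}$. Then $W=w\star w$ and $\int w=1$, and we set $\|\sigma\|_W=\|w\star\sigma\|_{L^2}$. Fix a smooth radial $\theta$, equal to $1$ on $B_1$ and supported in $B_2$. For $\Lambda\ge1$, let $P_\Lambda$ be the Fourier multiplier with symbol $\theta(\cdot/\Lambda)$.

For $b\in\R^d$, let $m_b^N$ be the Gibbs measure of the energy
\begin{equation}\label{eq:Fb}
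\mu\mapsto\int\big(V+\alpha|x|^2-b\cdot x\big)\dd\mu+\frac L2\|\mu\|_W^2.
\end{equation}
In Section~\ref{sec:attr} we write $m_*^N$ as a mixture of these measures. The function $V_2+\alpha|x|^2-b\cdot x$ differs from its convolution with $W$, which is still $\kappa$-convex, by a function bounded in $\mathcal C^2$. We move this difference into $V_1$, translate, and add a constant. This turns \eqref{eq:Fb} into
\[F_0(\mu)=\int(Q+V_1)\dd\mu+\frac L2\|\mu\|_W^2,\]
where $\|V_1\|_{\mathcal C^2}\le C$ and, for some continuous $q$,
\begin{equation}\label{eq:class}
Q(0)=\min Q=0,\qquad\kappa\le\na^2Q\le C,\qquad\na Q=w\star q,\qquad|q(x)|\le C[x].
\end{equation}
If $V_2=\eta|x|^2/2$, then $Q=\kappa|x|^2/2$. Until Section~\ref{sec:attr} we work with $F_0$ and with $L$ large. All estimates are uniform over the class \eqref{eq:class}, hence in $b$.

For a probability measure $\mu$, put
\[u=L\mu,\qquad\Phi=Q+W\star u,\qquad\hat\mu\propto e^{-\Phi-V_1},\qquad D=L\,\mathcal I(\mu|\hat\mu).\]
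If $D<\infty$, then $u$ has a finite second moment and $\sqrt u\in H^1$. The strictly convex free energy $F_0(\mu)+\int\mu\ln\mu$ has a unique minimizer $m$, and $\hat m=m$. Since $W\ge0$ and $W(0)>0$,
\begin{equation}\label{eq:mass}
u(B(y,1))\le C\sup_{B(y,1)}W\star u.
\end{equation}

\subsection{Localized positivity}

The next lemma, in the spirit of G\aa rding's inequality, says that the positivity of $W$ survives multiplication by a slowly varying weight. For $x_0\in\R^d$ and $\ell\ge1$, set
\[\chi(x)=\big(1+|x-x_0|^2/\ell^2\big)^{-(d+7)/2},\qquad\|f\|_\chi^2=\int|f|^2\chi.\]

\begin{lem}\label{lem:G}
Let $\sigma$ be a signed measure with $|\sigma|(B(x,1))\le M[x-x_0]^3$ for all $x$. Let $g$ be $\sigma$ or one of its partial derivatives of order at most $2$. For all $p>0$ and all continuous $f=O([x]^3)$,
\begin{equation}\label{eq:G}
\Big|\langle g,\chi\,w\star f\rangle-\int(w\star g)f\chi\Big|\le C_p\big(\ell^{-1/2}\|w\star g\|_\chi+\ell^{-p}M\big)\|f\|_\chi.
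\end{equation}
In particular, if $\langle g,\chi\,W\star g\rangle\le0$ for all $\ell$, then $g=0$.
\end{lem}

\begin{proof}
Take $x_0=0$. We have
\[|\partial^\beta\chi|\le C_\beta\ell^{-|\beta|}\chi,\qquad\chi(y)\le C\chi(x)[x-y]^{d+7},\qquad\|[\cdot]^3\|_\chi\le C\ell^{3+d/2}.\]
Since $\langle g,\chi\,w\star f\rangle=\int f\,w\star(\chi g)$, it suffices to bound $\|\chi^{-1}w\star(\chi g)-w\star g\|_\chi$. Fix an integer $n\ge p+3+d/2$ and let $w_\beta(z)=(-z)^\beta w(z)$. A Taylor expansion of $\chi$ around $x$ gives
\[w\star(\chi g)(x)=\sum_{|\beta|<n}\frac{\partial^\beta\chi(x)}{\beta!}\,w_\beta\star g(x)+O\big(\ell^{-n}M\chi(x)[x]^3\big).\]
Let $1\le|\beta|<n$. The ratio $\widehat w_\beta/\widehat w$ is a polynomial in the derivatives of $a$. Hence $P_\Lambda w_\beta=k_\beta\star w$ with $\int|k_\beta(z)|[z]^{d+7}\dd z\le C_p\Lambda^{n'}$, for some $n'$ depending on $n$. Choose $\Lambda=\ell^{1/(2n')}$. Minkowski's inequality gives $\|k_\beta\star w\star g\|_\chi\le C_p\ell^{1/2}\|w\star g\|_\chi$. The rest $w_\beta-P_\Lambda w_\beta$ is $O(\ell^{-n})$ in every Schwartz seminorm, so its convolution with $g$ is $O(\ell^{-n}M[x]^3)$. Together with $|\partial^\beta\chi|\le C_p\chi/\ell$, this proves \eqref{eq:G}.

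For the last claim, take $f=w\star g$ and $p=1$. We get $\|w\star g\|_\chi\le CM/\ell$ for large $\ell$, so $w\star g=0$. As $\widehat w>0$, $g=0$.
\end{proof}

\subsection{A gradient bound}

Write $\varrho(x)=R+|x|$ and $\mathcal S=\{W\star u\ge R\}$.

\begin{prop}\label{prop:grad}
There are constants $\gamma\in(0,1)$ and $T>0$ such that, whenever $D\le1$:
\begin{enumerate}[label=(\roman*)]
\item $W\star u\le CR^2$ and $\mathcal S\subset B_{CR}$;
\item $|\na\Phi|\le C\varrho\,(1+W\star u/\varrho)^{-\gamma}$ on $\R^d$;
\item $u(B(x,T))\ge1$ for all $x\in\mathcal S$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $M_*=\max W\star u$, $\bar R=R+\sqrt{M_*}$ and $\bar\varrho(x)=\bar R+|x|$. For $\varepsilon\in(0,1/2]$, define
\[M(x)=\sup_y\frac{\bar\varrho(y)+W\star u(y)}{[x-y]^3},\qquad K=\frac M{\bar\varrho}\ge1,\qquad A=\bar\varrho K^\varepsilon.\]
Then $M(y)\le M(x)[x-y]^3$ and $A(y)\le A(x)[x-y]^2$. By \eqref{eq:mass}, $u(B(y,1))\le CM(x)[x-y]^3$. In Steps 1 and 2 the constants may depend on $\varepsilon$, unless otherwise stated. Set $j=\na u+u\na(\Phi+V_1)$, so that $D=\int|j|^2/u$.

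\medskip\noindent\emph{Step 1: a bound with a small loss.} Fix $x_0$ and evaluate $M,K,\bar\varrho$ at $x_0$. Multiplying $j$ by $\chi\na\Phi$ and using Young's inequality,
\[\int\chi\na u\cdot\na\Phi+\frac12\int\chi u|\na\Phi|^2\le D+\int\chi u|\na V_1|^2\le C\bar\varrho^2\ell^d.\]
With $Y=\na w\star u$ we have $\na\Phi=w\star(Y+q)$. Apply \eqref{eq:G} with $g=\partial_iu$ and $f=Y_i+q_i$. For $\ell$ larger than some $\ell_p$,
\[\int\chi\na u\cdot\na\Phi\ge\frac12\|Y\|_\chi^2-C_p\|q\|_\chi^2-C_p\ell^{-2p}M^2,\qquad\|q\|_\chi^2\le C\bar\varrho^2\ell^{d+2}.\]
The choice $p=(d+2)/(2\varepsilon)$ and $\ell=\ell_pK^{1/p}$ yields
\begin{equation}\label{eq:local}
\int_{B(x_0,1)}\big(|Y|^2+u|\na\Phi|^2\big)\le CA(x_0)^2.
\end{equation}
This holds for every $x_0$, so $|\na W\star u|=|w\star Y|\le CA$ and $|\na\Phi|\le CA$. Therefore
\begin{equation}\label{eq:osc}
|W\star u(y)-W\star u(x)|\le CA(x)[x-y]^3,\qquad M\le W\star u+CA.
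\end{equation}
For $\varepsilon=1/2$, the last inequality gives
\begin{equation}\label{eq:M}
M\le C(\bar\varrho+W\star u).
\end{equation}

\noindent\emph{Step 2: turning the loss into a gain.} The bound \eqref{eq:local} says that $\na\Phi$ is small on average with respect to $u$. We compare $u$ with a constant at low frequencies to make this pointwise.

Fix $x_0$ where $K$ is large, and evaluate $A,M,K$ at $x_0$. By \eqref{eq:osc}, $\bar M:=W\star u(x_0)\ge M/2$. There are $c_W,C_W>0$, depending only on $W$, such that
\begin{align*}
|\na\Phi-P_\Lambda\na\Phi|(x)&\le CAe^{-c_W\Lambda^s}[x-x_0]^2,\\
|P_{6\Lambda}u(x)-\bar M|&\le CAe^{C_W\Lambda^s}[x-x_0]^3.
\end{align*}
The first bound follows from \eqref{eq:local} and $\na\Phi-P_\Lambda\na\Phi=(w-P_\Lambda w)\star(Y+q)$. The second follows from \eqref{eq:osc}, since $P_{6\Lambda}u$ is the convolution of $W\star u$ with the kernel of symbol $\theta(\cdot/6\Lambda)e^a$, whose integral is $1$.

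Let $\zeta$ be a real Schwartz function with spectrum in $B_1$ and $\zeta(0)=1$, and let $f=\zeta(\cdot-x_0)P_\Lambda\na\Phi$. The spectrum of $|f|^2$ lies in $B_{6\Lambda}$, so $\int u|f|^2=\int(P_{6\Lambda}u)|f|^2$. With \eqref{eq:local} and the two bounds above,
\[\bar M\int|f|^2\le\int u|f|^2+CA^3e^{C_W\Lambda^s}\le CA^2\big(1+Me^{-2c_W\Lambda^s}+Ae^{C_W\Lambda^s}\big).\]
Note that $1/M\le A/M\le K^{-1/2}$, and that $|f(x_0)|^2\le C\Lambda^d\int|f|^2$ by Bernstein's inequality. Choosing $\Lambda$ such that $e^{C_W\Lambda^s}=K^{1/4}$, we obtain $|\na\Phi(x_0)|\le CAK^{-2\gamma}$, where $\gamma\in(0,1/2]$ does not depend on $\varepsilon$. Now take $\varepsilon=\gamma$. Points where $K$ is bounded are covered by Step 1, so
\begin{equation}\label{eq:gain}
|\na\Phi|\le C\bar\varrho K^{-\gamma}\quad\text{on }\R^d.
\end{equation}

\noindent\emph{Step 3: $\mathcal S\subset B_{C\bar R}$.} By \eqref{eq:gain}, there is a constant $K_0$ such that $W\star u\ge K_0\bar\varrho$ implies $|\na\Phi|\le\kappa\bar\varrho/4$. At such a point with $|x|\ge\bar R$, the radial derivative of $W\star u$ is at most $-\kappa|x|/2$. The inequality $W\star u\ge K_0\bar\varrho$ thus persists when moving towards the origin, down to the radius $\bar R$. This gives $M_*\ge\kappa(|x|^2-\bar R^2)/4$. With \eqref{eq:M}, we conclude that $M\le C\bar\varrho$ outside $B_{C'\bar R}$, for some constant $C'\ge1$.

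Suppose that $x_0\in\mathcal S$ and $|x_0|\ge2C'\bar R$. Let $\ell=\sqrt R$, $\xi(x)=e^{-|x-x_0|/\ell}$ and $Z=\int\xi u$. Since $R\le W\star u(x_0)\le CZ+L\sup_{|z|\ge\ell}W(z)$, we have $Z\ge1$. Let $\E$ be the expectation under $\xi u/Z$. Jensen's inequality gives $\E|x-x_0|\le\ell\ln L$. The ball $B_{C'\bar R}$ has probability at most $Le^{-\sqrt R}$, so $\E M\le C|x_0|$. As $\na W$ is odd,
\[\int\xi j=-\int u\na\xi+\int\xi u\na(Q+V_1)+\frac12\iint\big(\xi(x)-\xi(y)\big)\na W(x-y)u(x)u(y)\dd x\dd y.\]
The left hand side is bounded by $\sqrt{DZ}\le Z$. The last term is bounded by $CZ\,\E M/\ell$, because $|\xi(x)-\xi(y)|\le(\xi(x)+\xi(y))|x-y|/\ell$. Hence
\[\kappa|x_0|\le|\na Q(x_0)|\le|\E\na Q|+C\ell\ln L\le C|x_0|/\ell+C\ell\ln L,\]
which is impossible for large $L$.

\medskip\noindent\emph{Step 4: conclusion.} Assume $M_*\ge R^2$ and let $x_*$ maximize $W\star u$. Then $|x_*|\le C\sqrt{M_*}$ by Step 3. By \eqref{eq:gain}, $|\na W\star u|\le C\sqrt{M_*}$ on $B(x_*,\sqrt{M_*})$. Therefore $L=\int W\star u\ge cM_*^{1+d/2}$, that is $M_*\le CR^2$. So $\bar R\le CR$ in all cases, and (i) and (ii) follow.

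Finally, $M(x)\le CW\star u(x)$ for $x\in\mathcal S$ by \eqref{eq:M}, while $W\star u(x)\le W(0)u(B(x,T))+CM(x)/T$. A large constant $T$ gives (iii).
\end{proof}

\subsection{A non-linear inequality}

\begin{prop}\label{prop:flat}
There is a constant $C_1$ such that $D\le e^{-C_1R}$ implies
\begin{equation}\label{eq:flat}
\big|\Phi-\max(\Phi(0),Q)\big|\le CR\quad\text{on }\R^d,\qquad\rLS(\hat\mu)\ge e^{-CR}.
\end{equation}
In particular $\rLS(m)\ge e^{-CR}$. Moreover, for every probability measure $\mu$,
\begin{equation}\label{eq:nonlin}
\|\mu-m\|_W^2\le e^{CR}\,\mathcal I(\mu|\hat\mu).
\end{equation}
\end{prop}

\begin{proof}
Let $z=(ue^{\Phi+V_1})^{1/2}$, so that $D=4\int|\na z|^2e^{-\Phi-V_1}$, and let $\Xi(y)=\ln\int_{B(y,T)}z^2$. For $y\in\mathcal S$, Proposition~\ref{prop:grad} shows that $\Phi+V_1$ oscillates by at most $CR$ on $B(y,T)$, and that $1\le u(B(y,T))\le L$. Hence
\[|\Xi(y)-\Phi(y)|\le CR,\qquad|\na\Xi(y)|\le\frac{2\|\na z\|_{L^2(B(y,T))}}{\|z\|_{L^2(B(y,T))}}\le\sqrt De^{CR}\le1\]
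if $C_1$ is large. As $\mathcal S\subset B_{CR}$, there is a constant $C_2$ such that $\Phi$ oscillates by at most $C_2R$ along any segment contained in $\mathcal S$.

Let $x$ satisfy $W\star u(x)\ge(C_2+2)R$. It belongs to the convex set $E_x=\{Q\le\Phi(x)-(C_2+2)R\}$, and so does $0$. Move from $x$ along a segment in $E_x$. As long as we have stayed in $\mathcal S$, we have $W\star u=\Phi-Q\ge2R$, so by continuity we never leave $\mathcal S$. Thus $|\Phi-\Phi(x)|\le C_2R$ on $E_x$.

It follows that every $x$ satisfies $W\star u(x)<(C_2+2)R$ or $\Phi(x)\le\Phi(0)+C_2R$. This is the upper bound on $\Phi$ in \eqref{eq:flat}. The lower bound follows from $\Phi\ge Q\ge0$ if $\Phi(0)<(C_2+2)R$, and otherwise from $\Phi\ge Q$ and the previous paragraph with $x=0$.

Since $0\le\Phi(0)\le CR^2$, the function $\max(\Phi(0),Q)$ is within $O(1)$ of $(1-R^{-2})\max(\Phi(0),Q)+R^{-2}Q$, which is $\kappa R^{-2}$-convex. Bakry--Émery and Holley--Stroock give the bound on $\rLS(\hat\mu)$.

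Finally, as in \cite{Chizat,NWS}, the relation $\hat\mu\propto e^{-LW\star(\mu-m)}m$ gives
\[\mathcal H(\mu|\hat\mu)=\mathcal H(m|\hat\mu)+\mathcal H(\mu|m)+L\|\mu-m\|_W^2.\]
This proves \eqref{eq:nonlin} when $D\le e^{-C_1R}$. Otherwise \eqref{eq:nonlin} follows from $\|\mu-m\|_W^2\le2W(0)$.
\end{proof}

\section{The edge of the droplet}\label{sec:edge}

In this section $\mu=m$, so that $u=e^{\lambda'-\Phi-V_1}$ for some $\lambda'\in\R$. Define $\lambda$ and the droplet $\Omega$ by
\[\int(\lambda-Q)_+=L,\qquad\Omega=\{Q<\lambda\}.\]
For $x\ne0$, let $x^\partial$ be the point of $\partial\Omega$ on the ray through $x$, and set
\[\ds(x)=\mathrm{dist}(x,\partial\Omega),\qquad G(x)=|\na Q(x^\partial)|,\qquad\tau(x)=\frac{Q(x)-\lambda}{G(x)}.\]
Write $G_-=\min G$ and $G_+=\max G$. The radial derivative of $Q$ is at least $\kappa|x|$, and $|\na Q|\le C|x|$. Hence
\begin{equation}\label{eq:geom}
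B_{cR}\subset\Omega\subset B_{CR},\qquad G\asymp R,\qquad|Q-\lambda|\asymp\varrho\,\ds\asymp\varrho\,|x-x^\partial|.
\end{equation}

\subsection{Profile of the equilibrium}

\begin{prop}\label{prop:profile}
Uniformly over $x\ne0$, $-\ln m(x)=G(x)\varphi(\tau(x))+o(R)$.
\end{prop}

\begin{proof}[Proof of Propositions~\ref{prop:edge} and \ref{prop:profile}]
\emph{Step 1: away from the edge.} By \eqref{eq:flat} and $\int u=L$, we have $\lambda'=\Phi(0)+O(R)\le CR^2$. Therefore
\begin{equation}\label{eq:TF}
W\star u=(\lambda'-Q)_++O(R),\qquad u\le Ce^{\lambda'-Q}.
\end{equation}
By the second bound, $W\star u$ has mass at most $1$ outside some ball $B_{CR}$. Integrating the first over this ball gives $\int(\lambda'-Q)_+=L+O(R^{d+1})$, hence $\lambda'=\lambda+O(R)$. From \eqref{eq:mass}, \eqref{eq:geom} and \eqref{eq:TF},
\begin{equation}\label{eq:ubound}
u(B(y,1))\le CR\big(1+\mathrm{dist}(y,\Omega^c)\big),\qquad u(y)\le Ce^{CR-c\varrho(y)\ds(y)}\quad\text{for }y\notin\Omega.
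\end{equation}

For $x\notin\Omega$, these bounds give $W\star u(x)\le C+CR/(1+\ds(x))$. For $x\in\Omega$ with $\ds(x)$ larger than a constant, $W\star u\ge cR\,\ds(x)$ on $B(x,T)$. By Proposition~\ref{prop:grad}, $|\na\Phi|\le CR\,\ds(x)^{-\gamma}$ on this ball, and $1\le u(B(x,T))\le L$. So $|\Phi(x)-\lambda'|\le CR\,\ds(x)^{-\gamma}+C\ln R$. Altogether, on $\R^d$,
\begin{equation}\label{eq:away}
\big|\Phi-\max(\lambda',Q)\big|=\big|W\star u-(\lambda'-Q)_+\big|\le CR(1+\ds)^{-\gamma}+C\ln R.
\end{equation}
Integrating once more, we get $\lambda'=\lambda+o(R)$.

\medskip\noindent\emph{Step 2: blow-up.} Take any sequence of models in the class \eqref{eq:class} with $L_n\to\infty$, and points $x_n\in\partial\Omega_n$. Let $G_n=|\na Q_n(x_n)|$ and assume that $\na Q_n(x_n)/G_n\to e$. By \eqref{eq:ubound}, the measures $v_n=u_n(x_n+\cdot)/G_n$ satisfy $v_n(B(y,1))\le C[y]$. Along a subsequence they converge vaguely to some $v$, and then, locally uniformly,
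\[\phi_n(y):=\frac{\Phi_n(x_n+y)-\lambda_n'}{G_n}\longrightarrow\phi(y):=W\star v(y)+e\cdot y.\]
The density of $v_n$ is $G_n^{-1}e^{-G_n\phi_n+O(1)}$. So $v$ vanishes on $\{\phi>0\}$, and $\phi\ge0$ because the local masses are bounded. Thus $v$ solves \eqref{eq:edge}. Taking for instance $Q=\kappa|x|^2/2$ and $V_1=0$, we get existence for every $e$.

If $v,v'$ are two solutions, with potentials $\phi,\phi'$, then
\[\langle v-v',\chi\,W\star(v-v')\rangle=\int\chi(\phi-\phi')\,\dd(v-v')\le0,\]
and $v=v'$ by Lemma~\ref{lem:G}. Uniqueness and the symmetries of \eqref{eq:edge} give $\phi(y)=\varphi(e\cdot y)$, with $\varphi$ smooth and independent of $e$. Passing to the limit in \eqref{eq:away} gives $|\varphi(t)-t_+|\le C(1+|t|)^{-\gamma}$.

To prove Proposition~\ref{prop:profile}, note that $-\ln m=\Phi-\lambda'+O(\ln R)$, and consider a sequence of points $y_n$. If $\ds(y_n)$ is bounded, the blow-up at $x_n=y_n^\partial$ gives the claim along a subsequence. If $\ds(y_n)\to\infty$, then $|\tau(y_n)|\to\infty$, and both $\Phi-\lambda'$ and $G\varphi(\tau)$ equal $(Q-\lambda)_++o(R)$ at $y_n$.

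\medskip\noindent\emph{Step 3: $h>0$.} Take $e=(1,0,\dots,0)$. Since $\varphi\ge0$, we have $v\ne0$. As $\varphi(t)\ge t$, the function $\varphi$ has a largest zero $t_0$, and $v$ is supported in $\{y_1\le t_0\}$. Suppose that $\varphi$ is non-decreasing. Then it vanishes on $(-\infty,t_0]$. With $g=\partial_1^2v$, the function $W\star g=\varphi''(y_1)$ vanishes to infinite order on the support of $v$, so $\langle g,\chi\,W\star g\rangle=0$. Lemma~\ref{lem:G} gives $\partial_1^2v=0$. As $v$ vanishes on $\{y_1>t_0\}$, this forces $v=0$, a contradiction. So the supremum defining $h$ is positive. It is attained because $\varphi(t)-t_+\to0$ at infinity.
\end{proof}

\subsection{Poincaré inequality for one particle}

\begin{prop}\label{prop:one}
We have $\rP(m)\ge e^{-hG_+-o(R)}$. Moreover, there is a function $g$ with $0\le g\le1$ and $|\na g|\le C$ such that
\[\Var_m(g)\ge e^{-CR},\qquad m(|\na g|^2)\le e^{-hG_-+o(R)}\Var_m(g).\]
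\end{prop}

\begin{proof}
Fix a unit vector $\omega$ and let $P(t)$ be the value of $G\varphi(\tau)$ at $t\omega$. Along the ray, $G$ is constant and $\tau$ increases, so $P(t')\ge P(t)-hG_+$ for $t\le t'$. Beyond a radius $CR$ we have $P=Q-\lambda+o(R)$, so that $P(t')\ge P(t)+\kappa(t'^2-t^2)/2-o(R)$ there. Consequently, for $t\ge1$,
\[\int_t^\infty t'^de^{-P(t')}\dd t'\le e^{hG_++o(R)}\,t^{d-1}e^{-P(t)}.\]
Combine this with $|f(t'\omega)-f(\omega)|^2\le t'\int_1^{t'}|\na f(t\omega)|^2\dd t$ and Proposition~\ref{prop:profile}. We get
\[\int_{|x|\ge1}\big|f(x)-f(x/|x|)\big|^2\dd m\le e^{hG_++o(R)}m(|\na f|^2).\]
Let $f_0$ be the Lebesgue average of $f$ on $B_1$. On $B_1$ we have $m=e^{o(R)}$, and $\int_1^\infty t^{d-1}e^{-P}\dd t\le e^{o(R)}$. The Poincaré and trace inequalities on $B_1$ thus give
\[\int_{B_1}|f-f_0|^2\dd m+\int_{|x|\ge1}\big|f(x/|x|)-f_0\big|^2\dd m\le e^{o(R)}m(|\na f|^2).\]
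This proves the first claim.

Let $t_1<t_2$ attain $h$, and set $g=\min((\tau-t_1)_+,1/R)$. By \eqref{eq:geom} and the convexity of $\Omega$, the map $x\mapsto x^\partial$ is $C$-Lipschitz outside $B_{cR}$. Hence $|\na\tau|\le C$ where $\tau$ is bounded, and $|\na g|\le C$. On the support of $\na g$ we have $\tau=t_1+o(1)$, so
\[m(|\na g|^2)\le e^{-G_-\varphi(t_1)+o(R)}.\]
On a ray where $G=G_-$, consider the point where $\tau=t_2$. On the ball of radius $1/R$ around it, $g=1/R$ and $m\ge e^{-G_-\varphi(t_2)-o(R)}$. On $B_1$, $g=0$ and $m\ge e^{-o(R)}$. Thus $\Var_m(g)\ge e^{-G_-\varphi(t_2)-o(R)}$.
\end{proof}

\section{Poincaré and log-Sobolev inequalities}

\subsection{Without attraction}

Let $m^N$ be the Gibbs measure of $F_0$, and $\Delta(\bx)=\|\mu_{\bx}-m\|_W$. Note that $|\na\Delta|^2\le C/N$. We first transfer \eqref{eq:nonlin} to the particles. The idea of applying a mean-field inequality to conditional laws is taken from \cite{Wang25}.

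\begin{lem}\label{lem:lyap}
For all $N\ge2$ and all Lipschitz $f$,
\begin{equation}\label{eq:lyap}
N\,m^N(\Delta^2f^2)\le e^{CR}\,m^N(|\na f|^2+f^2).
\end{equation}
\end{lem}

\begin{proof}
We show that $N\nu(\Delta^2)\le e^{CR}(\mathcal I(\nu|m^N)+1)$ for every probability measure $\nu$. Symmetrizing $\nu$ does not increase $\mathcal I$, so we may take $\bX\sim\nu$ exchangeable. Let $k=\lfloor N/2\rfloor$, and let $\mu',\mu''$ be the empirical measures of the first $k$ and the last $N-k$ particles. By exchangeability,
\[\E\|\mu'-\mu''\|_W^2=\Big(\frac1k+\frac1{N-k}\Big)\big(W(0)-\E W(X_1-X_2)\big)\le\frac CN.\]
The conditional law $\nu'$ of $X_N$ given $X_1,\dots,X_k$ equals $\E[\mu''|X_1,\dots,X_k]$. By Jensen's inequality, $\E\|\mu'-\nu'\|_W^2\le C/N$, and so $\E\|\mu_{\bX}-\nu'\|_W^2\le C/N$. Next,
\[\frac1N\mathcal I(\nu|m^N)=\E\big|\na_{x_N}\ln\nu(\bX)+\na(Q+V_1+LW\star\mu_{\bX})(X_N)\big|^2.\]
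Replace $\mu_{\bX}$ by $\nu'$, using $\|\na W\star\sigma\|_\infty\le C\|\sigma\|_W$, and then condition on $X_1,\dots,X_k,X_N$. This gives
\[\E\,\mathcal I(\nu'|\hat\nu')\le\frac2N\mathcal I(\nu|m^N)+\frac{CL^2}N.\]
It remains to apply \eqref{eq:nonlin} to $\nu'$.
\end{proof}

Close to equilibrium we rely on the following result. The LSI is \cite[Theorem 1]{Wang} with $\varepsilon=1/2$. The Poincaré inequality is Step 2 of its proof, see also \cite[Theorem 1]{M24}.

\begin{thm}[\cite{Wang}]\label{thm:W}
Let $\tilde F$ be a flat-convex energy with Gibbs measure $\tilde m^N$. Assume that its first two flat derivatives are continuous and $\mathcal C^2$ in space, that $\na_x^2\frac{\delta\tilde F}{\delta m}$ is bounded, and that $|\na_x\na_{x'}\frac{\delta^2\tilde F}{\delta m^2}|\le M$. If all the one-particle conditional laws of $\tilde m^N$ have $\rP\ge\rho$, then $\rP(\tilde m^N)\ge\rho-M/N$. If in addition all the measures proportional to $\exp(-\frac{\delta\tilde F}{\delta m}(\mu,\cdot))$ have $\rLS\ge\rho$, then
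\[\rLS(\tilde m^N)\ge\frac{\rho}{C_d(1+M/\rho)^2}\qquad\text{for }N\ge C_d(1+M/\rho)^3,\]
where $C_d$ depends only on $d$.
\end{thm}

\begin{prop}\label{prop:rep}
For $N\ge e^{CR}$, we have $\rP(m^N)\ge e^{-hG_+-o(R)}$ and $\rLS(m^N)\ge e^{-CR}$.
\end{prop}

\begin{proof}
\emph{Step 1: a truncated energy.} Up to a constant, $F_0(\mu)=-\mu(\ln m)+\frac L2\|\mu-m\|_W^2$. Let $\vartheta$ be a smooth convex function on $\R_+$ with $\vartheta(t)=t^2/2$ for $t\le2$, $\vartheta'\le3$ and $\vartheta''\le1$. Set
\[\tilde F(\mu)=-\mu(\ln m)+\frac1L\vartheta\big(L\|\mu-m\|_W\big).\]
The last term is a smooth convex function of $w\star(\mu-m)\in L^2$, with gradient bounded by $3$ and Hessian bounded by $L$. So $\tilde F$ is flat-convex and we may take $M=CL$ in Theorem~\ref{thm:W}. Both families of one-particle measures in that theorem have densities $e^{O(1)}m$. By Holley--Stroock and Propositions~\ref{prop:flat} and \ref{prop:one}, for $N\ge e^{CR}$,
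\[\rP(\tilde m^N)\ge\tilde\rho:=e^{-hG_+-o(R)},\qquad\rLS(\tilde m^N)\ge e^{-CR}.\]

On $\{L\Delta\le2\}$ we have $m^N=c_N\tilde m^N$ for a constant $c_N$. By \eqref{eq:lyap} with $f=1$, this set has $m^N$-probability at least $1/2$, so $c_N\ge1/2$. Choose functions $\zeta_1,\zeta_2\ge0$ of $L\Delta$ such that $\zeta_1^2+\zeta_2^2=1$, $\zeta_1=1$ on $\{L\Delta\le1\}$, $\zeta_1=0$ on $\{L\Delta\ge2\}$, and $|\na\zeta_i|^2\le CL^2/N$. Then \eqref{eq:lyap} gives
\begin{equation}\label{eq:far}
m^N(\zeta_2^2f^2)\le\frac{e^{CR}}N\,m^N(|\na f|^2+f^2).
\end{equation}

\noindent\emph{Step 2: Poincaré inequality.} Subtract a constant from $f$ so that $m^N(\zeta_1f)=0$. Then also $\tilde m^N(\zeta_1f)=0$, and the Poincaré inequality for $\tilde m^N$ yields
\[m^N(\zeta_1^2f^2)\le\frac2{\tilde\rho}m^N(|\na f|^2)+\frac{CL^2}{N\tilde\rho}m^N(f^2).\]
Adding \eqref{eq:far} and absorbing the terms $m^N(f^2)$, we get $\rP(m^N)\ge c\tilde\rho$ for $N\ge e^{CR}$.

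\medskip\noindent\emph{Step 3: LSI.} The functional $\Ent=\Ent_{m^N}$ is convex and homogeneous, so $\Ent(f^2)\le\Ent(\zeta_1^2f^2)+\Ent(\zeta_2^2f^2)$. For the first term,
\[\Ent(\zeta_1^2f^2)=c_N\Ent_{\tilde m^N}(\zeta_1^2f^2)-\ln(c_N)\,m^N(\zeta_1^2f^2)\le e^{CR}m^N(|\na f|^2+f^2).\]
For the second, compare $m^N$ with the measure proportional to $\prod_ie^{-Q(x_i)}$, which satisfies an LSI with constant $\kappa$. The logarithm of the relative density is $O(LN)$, and its squared gradient is $O(L^2N)$. Hence $\mathcal H(\nu|m^N)\le C\mathcal I(\nu|m^N)+CL^2N$ for all $\nu$. With \eqref{eq:far},
\[\Ent(\zeta_2^2f^2)\le Cm^N(|\na(\zeta_2f)|^2)+CL^2N\,m^N(\zeta_2^2f^2)\le e^{CR}m^N(|\na f|^2+f^2).\]
We have obtained a defective LSI. Rothaus' lemma \cite[Lemma 5.1.4]{BGL} and Step 2 turn it into $\rLS(m^N)\ge e^{-CR}$.
\end{proof}

\subsection{Fluctuations}

On the centered functions of $L^2(m)$, let $\mathcal Kf$ be $LW\star(fm)$ minus its mean under $m$. This operator is symmetric and $m(f\mathcal Kf)=L\|fm\|_W^2$, so $0\le\mathcal K\le CL$. Set $\Sigma(g)=m(g(1+\mathcal K)^{-1}g)$. This is the usual variance in the mean-field central limit theorem \cite{BAB}; we need a quantitative version.

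\begin{lem}\label{lem:fluct}
Let $N\ge e^{CR}$. The first marginal of $m^N$ is within $e^{CR}N^{-1/2}$ of $m$ in total variation. If $m(g)=0$ and $|\na g|\le C$, then
\[\Big|\frac1N\Var_{m^N}\Big(\sum_ig(x_i)\Big)-\Sigma(g)\Big|\le e^{CR}N^{-1/2}.\]
\end{lem}

\begin{proof}
Let $\bX\sim m^N$. Applying \eqref{eq:lyap} to $f=1$ and $f=\Delta$ gives $\E\Delta^2\le e^{CR}/N$ and $\E\Delta^4\le e^{CR}/N^2$. The law of $X_1$ given the other particles is proportional to $e^{-\psi}m$, where
\[\psi=LW\star(\mu_{\bX}-m-\delta_{X_1}/N),\qquad\|\psi\|_\infty\le CL(\Delta+1/N).\]
For $t\in[0,1]$, the probability measure proportional to $e^{-t\psi}m$ has density $e^{-Q+O(L)}$, so its moments of order up to $4$ are at most $L^C$. Differentiating in $t$ once or twice, we get for $|f|\le L^C[x]^2$
\begin{align}
\E[f(X_1)|\bX_{\ne1}]&=m(f)+O\big(L^C(\Delta+1/N)\big),\label{eq:c1}\\
\E[f(X_1)|\bX_{\ne1}]&=-\mu_{\bX}(\mathcal Kf)+O\big(L^C(\Delta^2+1/N)\big)\qquad\text{if }m(f)=0.\label{eq:c2}
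\end{align}
The first claim follows from \eqref{eq:c1}.

Take $f=(1+\mathcal K)^{-1}g=g-\mathcal Kf$. Then $|f|,|g|\le L^C[x]$ and $|\mu_{\bX}(\mathcal Kf)|\le L^C\Delta$. Let $\Gamma=N\E[\mu_{\bX}(g)^2]$ and $S'=\sum_{i\ge2}g(X_i)=N\mu_{\bX}(g)-g(X_1)$. By exchangeability,
\[\Gamma=\E[(fg)(X_1)]+\E[f(X_1)S']+N\E[\mu_{\bX}(\mathcal Kf)\mu_{\bX}(g)].\]
Use \eqref{eq:c1} for the first term and \eqref{eq:c2} for the second, whose main part cancels the third. By Cauchy--Schwarz,
\[\Gamma=\Sigma(g)+O\big(e^{CR}N^{-1/2}(1+\sqrt\Gamma)\big).\]
Since $\Sigma(g)\le L^C$, the factor $1+\sqrt\Gamma$ can be absorbed. Finally, \eqref{eq:c2} gives $\E\mu_{\bX}(g)=O(e^{CR}/N)$.
\end{proof}

The next lemma is the reason why every $\alpha$ is allowed. At large $L$, the center of mass fluctuates no more than in a $\kappa$-convex potential, whatever $V_1$.

\begin{lem}\label{lem:cov}
Let $S=\sum_ix_i$. For $N\ge e^{CR}$, we have $\Cov_{m^N}(S)\le(\kappa^{-1}+o(1))N\,I_d$.
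\end{lem}

\begin{proof}
Fix a unit vector $e$. Let $\bar x$ be the barycenter of $\Omega$ and $l(x)=e\cdot(x-\bar x)$. We first check that
\begin{equation}\label{eq:BL}
\int_\Omega l^2\dd x\le L/\kappa.
\end{equation}
On probability densities, the functional $\mathcal E(\nu)=\int(\frac L2\nu^2+Q\nu)$ is minimal at $\nu_0=(\lambda-Q)_+/L$. It is $\kappa$-convex along geodesics of the Wasserstein distance $\mathcal W_2$ \cite{McCann}. For $f\in\mathcal C_c^\infty(\Omega)$ with $\int f=0$ and small $t$, we thus have
\[\frac{Lt^2}2\int f^2=\mathcal E(\nu_0+tf)-\mathcal E(\nu_0)\ge\frac\kappa2\mathcal W_2^2(\nu_0+tf,\nu_0)\ge\frac{\kappa t^2}2\Big(\int lf\Big)^2.\]
Letting $f\to l$ in $L^2(\Omega)$ gives \eqref{eq:BL}.

Let $g_0$ be equal to $l$ on $(1+R^{-1/2})\Omega$ and to $0$ elsewhere, so that $\int g_0^2\le L/\kappa+o(L)$. Since $w\star l=l$, the function $g_1=l-w\star g_0$ is $o(1)$ on $(1+R^{-1/2}/2)\Omega$. Outside this set, $|g_1|\le C\varrho$ and $\ds\ge c\sqrt R$. By \eqref{eq:ubound}, $m(g_1^2)=o(1)$. With $g=l-m(l)$ and $f=(1+\mathcal K)^{-1}g$,
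\[2\Sigma(g)=2\int g_0\,w\star(fm)+2m(fg_1)\le\frac1L\int g_0^2+m(g_1^2)+m(f\mathcal Kf)+m(f^2).\]
The last two terms add up to $\Sigma(g)$. So $\Sigma(g)\le\kappa^{-1}+o(1)$, and Lemma~\ref{lem:fluct} concludes.
\end{proof}

\subsection{Adding the attraction}\label{sec:attr}

We return to the original coordinates and use the Hubbard--Stratonovich decomposition, following \cite{BB,BBD}. We have
\[\frac\alpha{2N}\sum_{i,j}|x_i-x_j|^2=\alpha\sum_i|x_i|^2-\frac\alpha N|S|^2,\qquad e^{\alpha|S|^2/N}\propto\int e^{b\cdot S-N|b|^2/(4\alpha)}\dd b.\]
Hence, with the measures $m_b^N$ of Section~\ref{sec:red},
\[m_*^N=\int m_b^N\,\pi(\dd b),\qquad\pi(b)\propto e^{-N|b|^2/(4\alpha)}\,m_0^N(e^{b\cdot S}).\]
For $\alpha=0$ we take $\pi=\delta_0$.

\begin{lem}\label{lem:mix}
Assume that $\Cov_{m_b^N}(S)\le\sigma^2N\,I_d$ for all $b$, with $2\alpha\sigma^2<1$. Then
\[\rLS(m_*^N)\ge(1-2\alpha\sigma^2)\inf_b\rLS(m_b^N),\]
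and the same holds for $\rP$. Moreover, for $\alpha>0$, $\rLS(\pi)\ge N(\frac1{2\alpha}-\sigma^2)$.
\end{lem}

\begin{proof}
The Hessian of $b\mapsto\ln m_0^N(e^{b\cdot S})$ is $\Cov_{m_b^N}(S)$. The bound on $\rLS(\pi)$ thus follows from Bakry--Émery. For the same reason, $S$ is sub-Gaussian under each $m_b^N$, with variance proxy $\sigma^2N$. Let $J(b)=m_b^N(f^2)$. By the entropy inequality,
\[|\na J|^2=|\Cov_{m_b^N}(f^2,S)|^2\le2\sigma^2N\,J\,\Ent_{m_b^N}(f^2).\]
Using the LSI for $\pi$,
\[\Ent_{m_*^N}(f^2)=\int\Ent_{m_b^N}(f^2)\dd\pi+\Ent_\pi(J)\le\frac1{1-2\alpha\sigma^2}\int\Ent_{m_b^N}(f^2)\dd\pi.\]
The argument for the variance is identical, with $|\Cov_{m_b^N}(f,S)|^2\le\sigma^2N\Var_{m_b^N}(f)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:P} and \ref{thm:LSI}]
By Lemma~\ref{lem:cov}, for large $L$ and $N\ge e^{CR}$, Lemma~\ref{lem:mix} applies with $\sigma^{-2}=2\alpha+\eta/2$. With Proposition~\ref{prop:rep}, and making the dependence on $b$ explicit,
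\begin{equation}\label{eq:lower}
\rLS(m_*^N)\ge e^{-CR},\qquad\rP(m_*^N)\ge\exp\big(-h\sup_bG_+(b)-o(R)\big).
\end{equation}

For the upper bound, let $\bar b$ be the mean of $\pi$, so that $\int|b-\bar b|^2\dd\pi\le C/N$. Let $m_b$ be the mean-field equilibrium of \eqref{eq:Fb}. Subtracting the equations satisfied by $\ln m_b$ and $\ln m_{\bar b}$ gives
\[\mathcal H(m_b|m_{\bar b})+\mathcal H(m_{\bar b}|m_b)+L\|m_b-m_{\bar b}\|_W^2=(b-\bar b)\cdot\int x\,\dd(m_b-m_{\bar b}).\]
Since $\rLS(m_{\bar b})\ge e^{-CR}$, Talagrand's inequality bounds the right hand side by $e^{CR}|b-\bar b|\,\mathcal H(m_b|m_{\bar b})^{1/2}$. Pinsker's inequality then yields $\int\|m_b-m_{\bar b}\|_{TV}\,\dd\pi\le e^{CR}N^{-1/2}$.

Let $g$ be given by Proposition~\ref{prop:one} for $m_{\bar b}$, and let $f(\bx)=\sum_ig(x_i)$. We apply Lemma~\ref{lem:fluct} for each $b$, together with $\mathcal K\le CL$:
\begin{align*}
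\frac1Nm_*^N(|\na f|^2)&\le m_{\bar b}(|\na g|^2)+e^{CR}N^{-1/2},\\
\frac1N\Var_{m_*^N}(f)\ge\frac1N\int\Var_{m_b^N}(f)\dd\pi&\ge\frac{\Var_{m_{\bar b}}(g)}{CL}-e^{CR}N^{-1/2}.
\end{align*}
The error terms are negligible for $N\ge e^{CR}$, after increasing this last constant. Therefore
\begin{equation}\label{eq:upper}
\rLS(m_*^N)\le\rP(m_*^N)\le\exp\big(-hG_-(\bar b)+o(R)\big).
\end{equation}
As $h>0$ and $G_\pm(b)\asymp R$ uniformly in $b$, \eqref{eq:lower} and \eqref{eq:upper} give the two-sided bounds.

If $V_2=\eta|x|^2/2$, then $Q=\kappa|x|^2/2$ for every $b$. The droplet is the ball whose radius $r$ satisfies $L=\kappa|B_1|r^{d+2}/(d+2)$, and $G_-=G_+=\kappa r$. This gives the exact exponent.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In Theorem~\ref{thm:LSI}, the same $L_0$ works for all $\alpha\le1$. For $L\le L_0$ and $\alpha\le1$, Holley--Stroock and Theorem~\ref{thm:W}, applied to $F_0$, give $\rLS(m_b^N)\ge\rho_1$ for large $N$, where $\rho_1>0$ is independent of $b,L,\alpha$. Then $\Cov_{m_b^N}(S)\le(N/\rho_1)I_d$, and Lemma~\ref{lem:mix} applies for $\alpha\le\alpha_0:=\min(1,\rho_1/4)$.
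\end{proof}

\end{document}
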